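# Rational neural networks for branching algorithms and semialgebraic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A rational neural network of size $\mathcal{O}(\log\log(1/\epsilon))$ can approximate the ReLU function to within $\epsilon$. We prove that the same size suffices for every continuous semialgebraic function on a cube, in any dimension, and that it is necessary unless the function is rational. This follows from a general simulation theorem. Suppose that a Hölder continuous function is approximated to within $\epsilon$ by an algorithm of length $s$ that uses arithmetic, comparisons, exact polynomial roots, and arbitrary real constants. Then it is uniformly approximated to within $2\epsilon$ by a rational network of size $s^{\mathcal{O}(1)}\log\log(1/\epsilon)$. The algorithm may be discontinuous and arbitrarily unstable. We also construct rational networks for $x^\alpha$ on $[0,1]$ whose size and degree both have optimal order.

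## 1 Introduction

The activation function of a neural network determines which computations the network can perform cheaply. ReLU networks take maxima exactly, but need $\Omega(\log(1/\epsilon))$ nodes to square a number to within $\epsilon$ [14]. Polynomial networks multiply exactly, but need $\Omega(\log(1/\epsilon))$ nodes to take a maximum. Building on work of Telgarsky [23], Boullé, Nakatsukasa, and Townsend [5] showed that rational activations do well at both tasks. By composing Zolotarev functions, they approximated ReLU with the optimal size $\Theta(\log\log(1/\epsilon))$.

It is natural to ask how far this doubly exponential convergence extends. Gawlik and Nakatsukasa [8] obtained it for $x^{1/p}$ on $[0,1]$. Tang and Townsend [22] obtained size $\mathcal{O}((\log\log(1/\epsilon))^3)$ for common smooth activations. These results treat particular functions of one variable, and pass to compositions under bounds on the weights.

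Many functions in scientific computing do not come in this form. A spectral radius, a distance to a surface, or the value of an optimization problem is defined implicitly. It has singularities on complicated sets, and the algorithms that compute it branch. Renegar [18, 19] showed that solutions of fixed algebraic problems can be approximated in $\mathcal{O}(\log\log(1/\epsilon))$ operations when comparisons are allowed. A rational network has no comparisons. Smoothing each of them costs another factor that grows with the accuracy, and leaves the output uncontrolled near a tie.

In this work, we show that branching and root finding can be removed from any algorithm that approximates a Hölder continuous function. The cost is a polynomial in the length of the algorithm times a single factor $\log\log(1/\epsilon)$ (Theorem 2). Up to this overhead, rational networks are therefore as efficient as every algebraic algorithm and every network with semialgebraic units. We then determine the optimal order of the size for each continuous semialgebraic function (Theorem 4). The exponential advantage over ReLU networks found in [5] holds for all such functions that are not piecewise linear.

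## 2 Rational networks and algebraic programs

A *rational network* is a feedforward network whose nodes compute $z\mapsto r(a^\top z+b)$. Here $r$ is a rational function of type at most $(3,2)$ that may depend on the node, and no node meets a pole on the input domain. The *size* is the number of nodes and connections. Our lower bounds hold for the number of nodes alone.

We only need the activations $t$, $t^2$, and $1/t$, with which an arithmetic operation has constant size. Replacing $1/t$ by $t/(t^2+\eta)$ for a small $\eta>0$ removes all real poles, with an arbitrarily small change in the output. Connections may skip layers. The number of values that our networks hold at any time is bounded independently of $\epsilon$, and polynomially in the length $s$ defined below. Hence identity nodes make them strictly layered at the cost of a factor $s^{\mathcal{O}(1)}$.

An *algebraic program* $\Pi$ computes a finite sequence of real numbers and returns the last one. The first $d$ numbers are the inputs. Each later number is obtained from earlier ones by one of the following instructions:

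1. an arbitrary real constant;
2. a sum, difference, product, or quotient, with the convention $z/0=0$;
3. a comparison $H(z)$, equal to $1$ if $z>0$ and $0$ otherwise;
4. a root instruction of degree $m$, which returns the $k$th smallest distinct real root of $y^m+z_{m-1}y^{m-1}+\dots+z_0$, or $0$ if there are fewer than $k$.

The *length* $s$ counts the inputs and instructions, with a root instruction of degree $m$ counted $m$ times. We assume $s\ge2$. A conditional is executed by evaluating both alternatives and selecting one with $H$. In this way, a real-number algorithm that runs in time $T\geq d$ gives a program of length $T^{\mathcal{O}(1)}$ [2].

A function is *semialgebraic* if its graph is defined by a Boolean combination of finitely many polynomial inequalities. We use standard facts about such functions from [3].

There is related work in several directions. Hoover [10] and Lombardi, Labhalla, and Moutai [15] approximate feasible real functions by arithmetic circuits of size polynomial in $\log(1/\epsilon)$. Kratsios et al. [13] emulate circuits of elementary real operations by neural networks. Mis, Lassas, and de Hoop [17] represent semialgebraic functions exactly by networks coupled to an ODE. Boullé, Herremans, and Huybrechs [4] compute rational approximants to functions with curves of singularities and measure convergence by the degree.

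## 3 Theoretical results

Throughout, $K=[-1,1]^d$, $\|\cdot\|_\infty$ is the supremum norm, and $0<\epsilon<1/10$. All proofs for this section are in the Supplementary Material.

### 3.1 Approximation of algebraic programs by rational networks

The basic component is a network for fractional powers. The composite approximants to $x^{1/p}$ in [8] have degree $D$ and error at most $\exp(-bD^c)$, where $c<1/2$ for $p\ge3$ and $c\sim1/(p\log p)$. The best rational approximants have $c=1/2$ [21], and Gawlik and Nakatsukasa ask whether composite functions can achieve this rate. We show that networks of constant width can, for irrational exponents as well.

**Lemma 1.** *Let $0<\alpha<1$. There is a rational network $R$ of constant width and size $\mathcal{O}(\log\log(1/\epsilon)+\log(1/\alpha))$ such that*
$$\max_{x\in[0,1]}|R(x)-x^\alpha|\le\epsilon .$$
*As a rational function, $R$ has degree $\mathcal{O}(\alpha^{-3}\log^2(1/\epsilon))$. The implied constants are absolute.*

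The network runs the iteration
$$
U_{k+1}=\frac12\Big(U_k+a_k\frac{V_k}{W_k}\Big),\quad
V_{k+1}=\frac12\Big(V_k+b_k\frac{xU_k}{W_k}\Big),\quad
W_{k+1}=\frac12\Big(W_k+c_k\frac{x}{W_k}\Big),
\tag{1}
$$
with positive constants $a_k,b_k,c_k$. The last equation is the classical scaled Newton iteration for the square root (see [8]). The trapezoidal rule is a classical source of rational approximants to powers [24, Chapter 25]. The new point is that each step of (1) halves the step size of that rule.

We now state the main theorem.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f:K\to[-1,1]$ and $0<\lambda\le1$ satisfy*
$$|f(x)-f(x')|\le\epsilon/8\qquad\text{whenever }\|x-x'\|_\infty\le\lambda .$$
*Let $\Pi$ be an algebraic program of length $s$ whose root instructions have degree at most $m$, where $1\le m\le s$. Then there is a rational network $R$ of size at most*
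$$C\,d\,m^3s\,\log\log\frac1{\epsilon\lambda}+s^{C}$$
*such that $\|f-R\|_\infty\le\|f-\Pi\|_\infty+\epsilon$.*

The bound does not depend on the constants of $\Pi$, on the magnitude of its intermediate values, or on how close its comparisons come to a tie. The only regularity assumption concerns the target $f$. Smale [20] proved that branching is unavoidable when listing the complex roots of a polynomial, because the list cannot be chosen continuously. Theorem 2 shows that branching can be removed efficiently once the answer is a Hölder continuous function of the data.

The proof has three steps.

1. Each root instruction is reduced exactly to radicals, comparisons, and well-conditioned roots. The number of comparisons does not depend on $\epsilon$.
2. The comparisons are made continuous, and we take the median of $2d+1$ copies of the program at slightly shifted inputs. Lu et al. [16] use iterated medians of $3^d$ shifted copies to repair errors near a grid. Generic translates appear in real complexity theory in work of Koiran [12].
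3. Quantifier elimination shows that, after a change of constants, a doubly exponentially small working precision $\delta$ is enough. Etessami and Yannakakis [7] use precision bounds of this kind for fixed points. A rational network attains such a precision cheaply, since it pays only $\log\log(1/\delta)$ per instruction.

A rational network is itself an algebraic program, so the two models are equivalent in the following sense.

**Corollary 3.** *Let $f:K\to[-1,1]$ be Hölder continuous. Let $P_f(\epsilon)$ be the least length of an algebraic program, and $S_f(\epsilon)$ the least size of a rational network, that approximates $f$ uniformly to within $\epsilon$. Then*
$$P_f(\epsilon)=\mathcal{O}(d+S_f(\epsilon)),\qquad S_f(2\epsilon)=\mathcal{O}\big(P_f(\epsilon)^{C}\log\log(1/\epsilon)\big).$$
*The exponent $C$ is absolute, and the implied constants depend only on the Hölder exponent and constant of $f$.*

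The factor $\log\log(1/\epsilon)$ cannot be reduced, as the example $f=\mathrm{ReLU}$ shows [5].

### 3.2 Approximation of semialgebraic functions by rational networks

Every semialgebraic function is computed exactly by one fixed program. Together with a lower bound, this gives the optimal order of the size for each continuous one.

**Theorem 4.** *Let $f:K\to\mathbb{R}$ be continuous and semialgebraic. The following hold as $\epsilon\to0$, with constants depending on $f$.*

1. *If $f$ agrees with a single rational function on a dense open subset of $K$, then $S_f(\epsilon)=\mathcal{O}(1)$.*
2. *Otherwise, $S_f(\epsilon)=\Theta(\log\log(1/\epsilon))$.*
3. *Unless $f$ is piecewise linear, a ReLU network that approximates $f$ to within $\epsilon$ has $\Omega(\log(1/\epsilon))$ nodes.*

The third statement follows from the known count of linear pieces [14] and is included for comparison. The upper bound $\mathcal{O}(\log\log(1/\epsilon))$ holds on every compact semialgebraic domain, because a continuous semialgebraic function on such a domain extends to one on a cube [3, Section 2.6].

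Discontinuous functions, such as classifiers with algebraic decision boundaries, have the same rate in integral norms.

**Corollary 5.** *Let $f:K\to\mathbb{R}$ be bounded and semialgebraic, and let $1\le p<\infty$. There is a rational network $R$ of size $\mathcal{O}(\log\log(1/\epsilon))$ with $\|f-R\|_{L^p(K)}\le\epsilon$.*

## 4 Applications

### 4.1 Other architectures

Consider a network of size $W\geq d$ built from a fixed finite list of semialgebraic units. The list may contain ReLU, threshold units, and trainable splines, whose parameters we regard as further inputs of the unit. Such a network is a program of length $\mathcal{O}(W)$ with root instructions of bounded degree.

Suppose that it approximates a Hölder continuous function to within $\epsilon$. By Theorem 2, a rational network of size
$$\mathcal{O}(dW\log\log(1/\epsilon))+W^{\mathcal{O}(1)}$$
does so to within $2\epsilon$. Pooling, normalization, hard attention, and top-$k$ routing of unbounded arity are also covered, after a polynomial increase in $W$.

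The simulation in [5] is cheaper where it applies. It requires ReLU units with $\|a\|_1+|b|\le1$, whereas the weights here are unrestricted.

### 4.2 Functions of many variables

Since Theorem 2 is polynomial in the length of the program, it avoids the curse of dimensionality whenever the algorithm does.

**Corollary 6.** *On $[-1,1]^{n\times n}$, the spectral radius, each singular value, and the optimal assignment cost $\min_\pi\sum_iA_{i\pi(i)}$ of a matrix $A$ are uniformly approximated to within $\epsilon$ by rational networks of size $\mathcal{O}(n^{C}\log\log(1/\epsilon))$, with $C$ absolute.*

**Proof.** Characteristic polynomials are computed with polynomially many operations. The squared spectral radius is the largest real eigenvalue of $A\otimes A$. The squared singular values are the eigenvalues of $A^\top A$, whose multiplicities are found by testing derivatives of the characteristic polynomial. The assignment cost is computed by the Hungarian method.

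All these functions are bounded by $n$. If the entries change by at most $\lambda\le1$, the functions change by at most $2n\lambda^{1/n}$. This is Elsner's bound [6] for the spectral radius, and the other functions are $n$-Lipschitz. Apply Theorem 2 to $f/n$ with tolerance $\epsilon/n$ and $\lambda=(\epsilon/(16n))^n$. ∎

No spectral gap or diagonalizability is assumed.

## 5 Conclusions

Rational networks converge doubly exponentially on every continuous semialgebraic function. For general Hölder continuous targets, they match all algebraic algorithms up to a polynomial and a necessary factor $\log\log(1/\epsilon)$.

These are existence results in exact arithmetic. The exponent in Theorem 2 is large, the networks may have very large weights, and we make no claim about training. It would be useful to know the smallest possible exponent, and whether the factor $d$ is needed.

## A Supplementary Material

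### A.1 Deferred proofs of Section 3.1

We begin with the identities behind (1). For $0<\beta<1$ and $h>0$, define
$$\varphi_\beta(t)=\frac{e^{(1-\beta)t}}{1+e^t},\qquad G_{\beta,h}(z)=h\sum_{j\in\mathbb{Z}}\varphi_\beta(z-jh),\qquad I_\beta=\int_{\mathbb{R}}\varphi_\beta(t)\,dt .$$
Thus $G_{\beta,h}$ is a trapezoidal sum for $I_\beta$, and
$$G_{\beta,h/2}(z)=\tfrac12\big(G_{\beta,h}(z)+G_{\beta,h}(z+h/2)\big).\tag{2}$$

**Lemma 7.** *Let $0<\gamma<1/2$ and $h>0$, and write $G_\beta=G_{\beta,h}$. There are constants $a,b,c>0$ such that*
$$G_\gamma(z+\tfrac h2)=a\,\frac{G_{\gamma+1/2}(z)}{G_{1/2}(z)},\qquad G_{\gamma+1/2}(z+\tfrac h2)=b\,\frac{G_\gamma(z)}{G_{1/2}(z)},\qquad G_{1/2}(z+\tfrac h2)=\frac{c}{G_{1/2}(z)} .$$

**Proof.** Let $\Lambda=h\mathbb{Z}+2\pi i\mathbb{Z}$. The function $G_\beta$ is meromorphic, with simple poles exactly on $i\pi+\Lambda$. It is positive on $\mathbb{R}$, has period $h$, and satisfies $G_\beta(z+2\pi i)=e^{-2\pi i\beta}G_\beta(z)$. Since $G_{1/2}$ is even,
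$$G_{1/2}(i\pi+h/2)=G_{1/2}(-i\pi-h/2)=-G_{1/2}(i\pi+h/2).$$
Hence $G_{1/2}$ vanishes at every pole of $G_\beta(\cdot+h/2)$. The product $G_\gamma(z+h/2)G_{1/2}(z)$ therefore has at most simple poles, all on $i\pi+\Lambda$. It transforms under $\Lambda$ in the same way as $G_{\gamma+1/2}$.

Subtract the multiple $aG_{\gamma+1/2}$ that cancels the residue at $i\pi$. The difference is entire and its modulus is $\Lambda$-periodic, so it is constant. The constant is zero because $e^{-2\pi i(\gamma+1/2)}\ne1$. This proves the first identity, and the second follows in the same way.

Finally, $G_{1/2}(z+h/2)G_{1/2}(z)$ is entire and $\Lambda$-periodic, hence constant. Evaluation at $z=0$ shows that $a,b,c>0$. ∎

**Proof of Lemma 1.** For a large absolute constant $C_0$, set
$$\gamma=\alpha/4,\qquad n=C_0\alpha^{-1}\log(1/\epsilon),\qquad h_k=2^{-k}\cdot4n/\gamma,\qquad M=\lceil\log_2(nh_0)\rceil .$$
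Then $h_M\le1/n$ and $M=\mathcal{O}(\log n)$. Let $U_k^*,V_k^*,W_k^*$ be the functions $x^\beta G_{\beta,h_k}(\log x)$ for $\beta=\gamma$, $\gamma+1/2$, and $1/2$, respectively. By (2) and Lemma 7, they satisfy (1) with the constants $a_k,b_k,c_k$ that belong to $h_k$.

We run (1) with these constants, starting from the terms $j=0$ of the three sums:
$$U_0=V_0=W_0=h_0x/(1+x).$$

*Initial error.* For the three values of $\beta$ and real $t$, we have $\frac12e^{-|t|}\le\varphi_\beta(t)\le e^{-\gamma|t|}$. Thus, for real $|z|\le n$,
$$\frac{\sum_{j\ne0}\varphi_\beta(z-jh_0)}{\varphi_\beta(z)}\le\frac{4e^{2n}e^{-4n}}{1-e^{-4n}}\le8e^{-2n}.$$
So $|\log(U_0/U_0^*)|\le8e^{-2n}$ on $[e^{-n},e^n]$, and likewise for $V_0$ and $W_0$.

*Propagation.* All terms in (1) are positive. The logarithmic error of a sum of positive numbers is at most the largest logarithmic error of a term. That of a quotient is at most the sum of the two errors. By induction, the logarithmic error of $W_k$ is at most $8e^{-2n}$, and those of $U_k$ and $V_k$ are at most $8(k+1)e^{-2n}$.

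*Quadrature error.* The function $\varphi_\gamma$ is analytic for $|\operatorname{Im}t|\le\pi/2$, where $|\varphi_\gamma(t)|\le2\varphi_\gamma(\operatorname{Re}t)$. The $l$th Fourier coefficient of $G_{\gamma,h}$ is $\int\varphi_\gamma(t)e^{-2\pi ilt/h}\,dt$. Shifting the contour bounds it by $2I_\gamma e^{-\pi^2|l|/h}$. Hence $G_{\gamma,h_M}=I_\gamma(1+\mathcal{O}(e^{-2n}))$ on $\mathbb{R}$.

Define $R(x)=(U_M(x+e^{-n})/I_\gamma)^4$. On $[0,1]$, the three estimates give
$$|R(x)-x^\alpha|\le\mathcal{O}(Me^{-2n})+(x+e^{-n})^\alpha-x^\alpha\le\mathcal{O}(Me^{-2n})+e^{-\alpha n}\le\epsilon .$$
The network has constant width and size $\mathcal{O}(M)$.

For the degree, induction gives $\deg W_k\le2^{k+1}-1$. Write $U_k$ and $V_k$ over a common denominator. Their recurrence is linear, so step $k$ raises the degrees of the numerators and of this denominator by at most $2^{k+1}$. Therefore $\deg R=\mathcal{O}(2^M)=\mathcal{O}(n^2/\alpha)$. ∎

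We next introduce two auxiliary instructions. A *radical* of index $j\ge1$ is the map $z\mapsto|z|^{1/j}$. The case $j=1$ also provides maxima and minima. For the second instruction, let $m\ge2$ and consider
$$p(v)=a_0+v+\sum_{j=2}^ma_jv^j,\qquad|a_0|\le\frac14,\quad|a_j|\le\frac1{4m^3}\quad(2\le j\le m).\tag{3}$$
On $[-1,1]$ we have $|p'-1|\le1/4$ and $|p''|\le1/4$. So $p$ has exactly one root $v_*$ there, and $|v_*|\le1/3$.

The *Newton instruction* of degree $m$ takes $m$ real arguments, clips them to the intervals in (3), and returns $v_*$. We give it length $m$, and we give a radical length one. Both instructions are everywhere defined, continuous, and semialgebraic.

**Lemma 8.** *Let $0<\delta<1/10$, and consider arguments in $[-1/\delta,1/\delta]$. A radical of index at most $s$ is approximated to within $\delta$ by a rational network of size $\mathcal{O}(\log\log(1/\delta)+\log s)$. For a Newton instruction of degree $m\le s$, the same holds with $m$ times this size.*

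**Proof.** Write $|z|^{1/j}=\delta^{-1/j}((\delta z)^2)^{1/(2j)}$ and apply Lemma 1 with tolerance $\delta^2$.

Clipping to $[-\theta,\theta]$ is the map $(|z+\theta|-|z-\theta|)/2$. Approximate it to within $\delta'=\delta/(6m)$ in the same way, and multiply by $\theta/(\theta+\delta')$. The result lies in $[-\theta,\theta]$ and has error at most $2\delta'$. The computed coefficients therefore satisfy (3). Since $p'\ge3/4$, their root is within $\frac43\cdot2m\delta'<\delta/2$ of the desired one.

Run Newton's method on the computed polynomial from $v=0$. The errors satisfy $e_0\le1/3$ and $e_{k+1}\le e_k^2/6$, so the iterates stay in $[-1,1]$. After $\mathcal{O}(\log\log(1/\delta))$ steps, each of size $\mathcal{O}(m)$, the error is below $\delta/2$. ∎

The next proposition reduces arbitrary real roots, including multiple ones, to these two instructions. It starts from the classical isolation of roots by the roots of derivatives.

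**Proposition 9.** *A root instruction of degree $m$ is computed exactly by a program of length $\mathcal{O}(m^4)$ that uses constants, arithmetic, comparisons, radicals of index at most $m$, and Newton instructions of degree $m$.*

**Proof.** The case $m=1$ is trivial. Let $B=1+\sum_j|z_j|$. By Cauchy's bound and the Gauss–Lucas theorem, the real roots of the polynomial and of its nonconstant derivatives lie in $(-B,B)$. We find the real roots of each derivative in turn, starting with the linear one.

Let $P$ be the current polynomial, and suppose that the real roots of $P'$ and $P''$ are known. They cut $[-B,B]$ into $\mathcal{O}(m)$ intervals. On each, $P$ is strictly monotone and either convex or concave, and the case is determined by the signs of $P'$ and $P''$ at the midpoint. We test the endpoints for roots. It remains to find, with length $\mathcal{O}(m^2)$, the root in an interval on which $P$ changes sign.

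Change the sign of $P$ if necessary so that it is convex. Let $t\in[0,\ell]$ be the distance from the endpoint where $P$ is smallest. The equation becomes
$$\phi(t):=\sum_{j=1}^mb_jt^j=c,\qquad c>0,$$
where $\phi$ is increasing and convex on $[0,\ell]$. Denote the solution by $t_*$.

*Finding the scale.* A polynomial of degree at most $m$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^m\le6^m$ on the unit disk, by Bernstein's lemma. Its coefficients are then at most $6^m$ in modulus. Applied to $u\mapsto\phi(t_*u)/c$, this gives $|b_j|t_*^j\le6^mc$. Hence
$$t_0=\min\Big\{\ell,\ \min_{b_j\ne0}\big(6^mc/|b_j|\big)^{1/j}\Big\}$$
lies in $[t_*,\ell]$.

Set $\psi(u)=\phi(t_0u)/c-1$. Its coefficients are at most $6^m$ in modulus. It is increasing and convex on $[0,1]$, with $\psi(0)=-1$ and a root $u_*=t_*/t_0\le1$. By convexity, $\psi'\ge1/u_*\ge1$ on $[u_*,1]$.

*Reaching the form (3).* Let $r=1/(64m^3\,12^m)$. With $\mathcal{O}(m)$ bisection steps we find $u_0\in[u_*,1]$ such that $u_0-u_*\le r$. Put
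$$p(v)=\frac{\psi(u_0+8rv)}{8r\,\psi'(u_0)}=a_0+v+\sum_{j=2}^ma_jv^j .$$
Since $|\psi^{(j)}(u_0)|/j!\le6^m2^{m+1}$, we have $|a_j|\le16r\,12^m=1/(4m^3)$ for $j\ge2$. Moreover, $p$ vanishes at $v_*=(u_*-u_0)/(8r)\in[-1/8,0]$, so $|a_0|\le\frac54\cdot\frac18<\frac14$. One Newton instruction now returns $v_*$, and hence $t_*$, exactly.

The changes of variable and the bisection have length $\mathcal{O}(m^2)$. Lists of roots are kept in arrays of length $\mathcal{O}(m)$ padded with $B$. Sorting them and removing repetitions costs $\mathcal{O}(m^2)$ per derivative. Every instruction is everywhere defined, so evaluating unused alternatives does no harm. There are $\mathcal{O}(m^2)$ intervals in total, which proves the bound. ∎

We now remove the discontinuous instructions.

**Lemma 10.** *Let $Z\subset K$ be semialgebraic of dimension less than $d$, and let $0<\lambda\le1$. There are affine maps $T_1,\dots,T_{2d+1}:K\to K$ such that, for every $x\in K$, we have $\|T_jx-x\|_\infty\le\lambda$ for all $j$, and $T_jx\in Z$ for at most $d$ indices $j$.*

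**Proof.** Take $T_jx=(1-\lambda/2)x+(\lambda/2)w_j$ with $w_j\in K$. Fix a set $J$ of $d+1$ indices. The tuples $(x,(w_j)_{j\in J})$ with $T_jx\in Z$ for all $j\in J$ form a semialgebraic set of dimension at most
$$d+(d+1)(d-1)<d(d+1).$$
Its projection to $(w_j)_{j\in J}\in K^{d+1}$ has measure zero. Almost every choice of the $w_j$ avoids all these projections. ∎

Call a program *continuous* if it uses only constants, sums, products, the map $\iota(z)=1/(1+z^2)$, radicals, and Newton instructions.

**Proposition 11.** *Under the hypotheses of Theorem 2, there is a continuous program $\Gamma$ of length $\mathcal{O}(dm^3s)$ such that $\|f-\Gamma\|_\infty\le\|f-\Pi\|_\infty+\epsilon/8$. Its indices and degrees are at most $s$.*

**Proof.** By Proposition 9, we may replace $\Pi$ by an equivalent program of length $\mathcal{O}(m^3s)$ whose only discontinuous instructions are comparisons and quotients.

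For an input $x$, consider all arguments of comparisons and all denominators. Let $\mu(x)$ be the minimum of $1$ and the moduli of those that are nonzero. The function $\mu$ is positive and semialgebraic. It is therefore continuous outside a closed semialgebraic set $Z\subset K$ of dimension less than $d$, which we may take to be nonempty.

For $\eta>0$, define a continuous program $\Pi_\eta$ by the replacements
$$H(z)\ \to\ \min\{1,\max\{0,z/\eta\}\},\qquad \frac zw\ \to\ \frac{zw}{\max\{w^2,\eta^2\}}=\frac{zw}{\eta^2}\,\iota\Big(\max\{0,w^2/\eta^2-1\}^{1/2}\Big).$$
Each replacement is exact when the argument or denominator is zero or has modulus at least $\eta$. By induction over the instructions, $\Pi_\eta(x)=\Pi(x)$ whenever $\eta\le\mu(x)$.

Take the maps $T_j$ from Lemma 10. The median of the $2d+1$ distances $\operatorname{dist}(T_jx,Z)$ is a positive continuous function on $K$, so it is at least some $\kappa>0$. Let $\eta>0$ be the minimum of $\mu$ on the compact set $\{x\in K:\operatorname{dist}(x,Z)\ge\kappa\}$, and put
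$$\Gamma(x)=\operatorname{median}_{1\le j\le2d+1}\Pi_\eta(T_jx).$$
For each $x$, at least $d+1$ of these values equal the corresponding $\Pi(T_jx)$. Those values lie within $\|f-\Pi\|_\infty+\epsilon/8$ of $f(x)$, and hence so does the median. The median is computed with $\mathcal{O}(d^2)$ maxima and minima, and $d\le s$. ∎

This argument gives no control over $\eta$ or the other constants of $\Gamma$. We recover control from the following case of effective quantifier elimination [1, Theorem 14.16].

**Theorem 12 (Basu, Pollack, and Roy).** *Consider a formula $\exists c\in\mathbb{R}^{k}\ \forall w\in\mathbb{R}^{k}\ \Phi(\delta,c,w)$. Suppose that $\Phi$ is a Boolean combination of sign conditions on at most $2^\tau$ polynomials of degree at most $D\ge2$, with integer coefficients of at most $\tau$ bits. Then the formula is equivalent to a Boolean combination of sign conditions on polynomials in $\mathbb{Z}[\delta]$ whose coefficients have at most $\tau D^{\mathcal{O}(k^2)}$ bits.*

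**Proof of Theorem 2.** Write $E=\|f-\Pi\|_\infty$ and $\epsilon_1=\epsilon/8$. We may assume $E\le1$, since otherwise $R=0$ will do. Let $\Gamma$ be the program of Proposition 11, and let $N=\mathcal{O}(dm^3s)$ be its length.

*Discretizing the target.* Set $q=\lceil\log_2(8/(\epsilon\lambda))\rceil$ and divide $K$ into closed dyadic cubes $Q$ of side $2^{-q}$. For each $Q$, choose a multiple $v_Q$ of $2^{-q}$ such that $|f-v_Q|\le2\epsilon_1$ on $Q$. Choose also a multiple $E'$ of $2^{-q}$ in $[E+4\epsilon_1,E+5\epsilon_1]$. Then
$$|\Gamma-v_Q|\le E+3\epsilon_1\le E'-\epsilon_1\quad\text{on }Q.\tag{4}$$

*Inexact executions.* Regard the constants of $\Gamma$ as a variable vector $c$. A *$\delta$-execution* on input $x$ is a sequence of values in which the inputs and constants are exact, and every other value is within $\delta$ of the result of its instruction applied to the preceding values.

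Call $(c,\delta)$ *good* if $\delta>0$ and, for every $x\in K$, every $\delta$-execution on $x$ has two properties:

1. All its values have modulus at most $1/\delta$.
2. Its output is within $E'$ of $v_Q$ for each cube $Q$ containing $x$.

All instructions are continuous and $K$ is compact. Hence, for the original constants $c_0$, the $\delta$-executions converge uniformly to the exact execution as $\delta\to0$. By (4), the pair $(c_0,\delta)$ is good for all sufficiently small $\delta>0$.

*A bound on the precision.* The statement "there exists $c$ such that $(c,\delta)$ is good" has the form required in Theorem 12. The universal variables are the values of the execution, the exact results of the instructions, and the clipped arguments of the Newton instructions. There are $\mathcal{O}(N)$ of them.

The exact results have quantifier-free descriptions. A radical is given by $y\ge0$ and $y^{2j}=z^2$. The map $\iota$ is given by $y(1+z^2)=1$. A Newton instruction is given by the linear conditions for clipping, together with $|y|\le1$ and $p(y)=0$. All degrees are at most $2s$.

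The second property involves only the grid hyperplanes and the numbers $v_Q\pm E'$, which give $\mathcal{O}(d2^q)$ distinct linear polynomials. After clearing denominators, we may thus take $\tau=\mathcal{O}(q+\log s)$.

By Theorem 12, the truth of the statement depends only on the signs of polynomials in $\mathbb{Z}[\delta]$ whose coefficients have at most $T=\tau(2s)^{\mathcal{O}(N^2)}$ bits, where we take $T\ge3$. By Cauchy's bound, a nonzero polynomial of this kind has no root in $(0,2^{-T-1}]$. The statement is true for small $\delta>0$, so it is true throughout this interval. We fix $\delta=2^{-T-1}$ and a vector $c$ such that $(c,\delta)$ is good. Then
$$\log\log(1/\delta)\le\log q+\mathcal{O}(N^2\log s).\tag{5}$$

*The network.* Use the constants $c$ in $\Gamma$. Implement sums, products, and $\iota$ exactly, and replace the radicals and Newton instructions by the networks of Lemma 8. Call the result $R$.

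We claim that $R$ performs a $\delta$-execution on every $x\in K$. Suppose that its first $i$ values form the beginning of one. They can be completed to a $\delta$-execution by carrying out the remaining instructions exactly. Since $(c,\delta)$ is good, they lie in $[-1/\delta,1/\delta]$. The next subnetwork is therefore used within its domain, where it meets no pole and has error at most $\delta$. The claim follows by induction.

For $x\in Q$ we conclude that
$$|R(x)-f(x)|\le E'+2\epsilon_1\le E+\epsilon .$$
By Lemma 8 and (5), the size of $R$ is $\mathcal{O}(N\log q+N^3\log s)$. Since $d,m\le s$, this is the stated bound. ∎

**Proof of Corollary 3.** A node of a rational network is evaluated with a bounded number of operations per connection, which gives the first bound. For the second, Hölder continuity allows a choice of $\lambda$ with $\log(1/\lambda)=\mathcal{O}(\log(1/\epsilon))$. Apply Theorem 2. ∎

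### A.2 Deferred proofs of Section 3.2

We first check that algebraic programs compute all semialgebraic functions.

**Lemma 13.** *Every semialgebraic function $f:K\to\mathbb{R}$ is computed exactly by an algebraic program.*

**Proof.** Let the graph of $f$ be defined by sign conditions on polynomials $P_1,\dots,P_l$ in $(x,y)$. For each $x\in K$, the number $f(x)$ is a root of some $P_i(x,\cdot)$ that is not identically zero. Otherwise all signs would be constant for $y$ near $f(x)$, and the graph would contain a vertical segment.

The program determines the degree of each $P_i(x,\cdot)$ by comparisons, divides by the leading coefficient, and extracts all real roots. It returns a root that satisfies the formula defining the graph. ∎

The lower bound uses Gonchar's principle that very fast rational approximation forces analytic continuation to be single-valued [9].

**Proposition 14.** *Let $f:K\to[-1,1]$ be continuous and semialgebraic, and suppose that it does not agree with a single rational function on a dense open set. If a rational function of degree $D$ approximates $f$ to within $\epsilon$, then $D=\Omega(\log(1/\epsilon))$ as $\epsilon\to0$.*

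**Proof.** The function $f$ is analytic and algebraic on each of the finitely many components of a dense open semialgebraic subset of $K$. Fix a small closed ball $U$ in one component.

We claim that $f|_U$ continues analytically along a path in $\mathbb{C}^d$ to a function $\tilde f$ near a closed real ball $U'\subset K$, with $|\tilde f-f|\ge c>0$ on $U'$. If $f|_U$ is rational, this rational function differs from $f$ on another component, which we reach by a path avoiding its poles. If $f|_U$ is not rational, its minimal polynomial over $\mathbb{C}(x)$ has degree at least two. Continuation along a suitable loop then gives a different branch over $U$. In either case, the claim follows by taking $U'$ small.

Write the approximant as $A/B$, with degrees at most $D$ and $\max_{U'}|B|=1$. Then $|Bf-A|\le\epsilon|B|$ on $K$, and $|A|\le2$ on $U'$. By the Bernstein–Walsh inequality, $A$ and $B$ are bounded by $e^{\mathcal{O}(D+1)}$ on each fixed bounded subset of $\mathbb{C}^d$.

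Cover the path by a fixed chain of complex balls on which the continuation of $f|_U$ is bounded. For some $C_1$ depending only on $f$, the continuation of $Bf-A$ is bounded by $C_1^{D+1}$ on this chain, and by $\epsilon C_1^{D+1}$ on $U$. A real ball is not pluripolar, so the two-constants theorem [11, Section 4.5] applies along the chain. It gives $\theta>0$, depending only on $f$, such that
$$|B\tilde f-A|\le\epsilon^\theta C_1^{D+1}\quad\text{on }U'.$$
At a point of $U'$ where $|B|=1$, we obtain $c\le\epsilon+\epsilon^\theta C_1^{D+1}$. The result follows. ∎

**Proof of Theorem 4.** We may scale $f$ so that $|f|\le1$.

*Statement 1.* Suppose that $f=A/B$ on a dense open set. By continuity, $Bf=A$ on $K$. Apply Lemma 10 to $Z=K\cap\{B=0\}$, and set
$$R(x)=\frac{\sum_jA(T_jx)B(T_jx)}{\sum_jB(T_jx)^2}.$$
The denominator is positive on $K$, and $R(x)$ is a convex combination of the values $f(T_jx)$. Hence $R\to f$ uniformly as $\lambda\to0$, while the size of $R$ stays bounded.

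*Statement 2.* By the Łojasiewicz inequality, $f$ is Hölder continuous [3, Section 2.6]. The upper bound follows from Lemma 13 and Corollary 3.

For the lower bound, consider a network with $k$ nodes. Write the inputs and the nodes computed so far over a common denominator, with all degrees at most $D$. The next node has degree at most $3D$, so the new common form has degree at most $4D$. The network therefore has degree at most $4^k$. Proposition 14 gives $k=\Omega(\log\log(1/\epsilon))$.

*Statement 3.* If $f$ is not piecewise linear, it is analytic and not affine on some ball. Its second derivative along some segment is then bounded away from zero. A piecewise linear $\epsilon$-approximation on that segment needs $\Omega(\epsilon^{-1/2})$ pieces. Each ReLU node at most doubles the number of pieces, so $\Omega(\log(1/\epsilon))$ nodes are required. ∎

**Proof of Corollary 5.** Assume $|f|\le1$. Let $Z\subset K$ be a nonempty closed semialgebraic set of dimension less than $d$ outside which $f$ is continuous, and let $\rho=\operatorname{dist}(\cdot,Z)$. The function $f\rho$ is continuous and semialgebraic, hence Hölder continuous. For $0<\kappa<1$, put
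$$f_\kappa=\frac{f\rho}{\max\{\rho,\kappa\}} .$$
This function is bounded by $1$, and it is Hölder continuous with a fixed exponent and constant $\mathcal{O}(\kappa^{-2})$. By Lemma 13, it is computed by a program whose length does not depend on $\kappa$.

It equals $f$ outside the $\kappa$-neighborhood of $Z$. That neighborhood has volume $\mathcal{O}(\kappa)$, because $Z$ is a bounded subset of an algebraic hypersurface. Take $\kappa$ to be a small multiple of $\epsilon^p$, and apply Theorem 2 to $f_\kappa$ with tolerance a small multiple of $\epsilon$. ∎
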